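# A Sharp Sampling Threshold For The k-Consensus Structures Problem In High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** A *structural fragment* is a sequence of ℓ points in $\mathbb{R}^d$, considered up to rigid motion. The $k$-consensus problem asks for $k$ fragments that minimize the mean squared distance to $n$ given fragments. Equivalently, they should maximize the sum of squares that they explain, which we call the *gain*. We study how well this can be done from a random sample of the input, for fragments of norm at most one. For every fixed $k$, and up to an arbitrarily small additive error, the largest fraction of the optimal gain that a sample of size independent of $d$ can guarantee is exactly $64/(9\pi^2)\approx0.7205$. Any larger fraction requires $\Omega(\log d)$ samples, even with unlimited computation. The constant is also the limiting ratio of the semidefinite programming algorithm of Bandeira, Kennedy and Singer. For a single consensus within $\epsilon$ of optimal, we show that $d^2\,\mathrm{poly}(1/\epsilon)$ samples suffice, while $d^{1-\delta}\,\mathrm{poly}(1/\epsilon)$ samples do not, for any $\delta>0$.

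**Keywords:** Clustering point sequences; generalized Procrustes analysis; sampling; approximation threshold; locally decodable codes.

## 1. Introduction

Suppose that we hold many measurements of a few structures, each recorded in its own frame of reference, and that we may inspect only a small random sample of them. We are to produce consensus structures that fit the whole collection. If the frames were aligned, the average of $s$ measurements of one structure would have expected cost $1+1/s$ times the optimum, in every dimension. We ask how much of this guarantee survives when the frames are unknown.

Formally, given point sequences $f_1,\ldots,f_n$ in $\mathbb{R}^d$, we seek $g_1,\ldots,g_k$ with small cost $D$, or equivalently with large gain $G$, where

$$D=\frac1n\sum_{i=1}^n\min_{1\le j\le k}MS(f_i,g_j),\qquad G=\frac1n\sum_{i=1}^n\|f_i\|^2-D. \tag{1}$$

Here $MS$ is the sum of squared distances after optimal superposition. The case $k=1$ is generalized Procrustes analysis [1]. Molecules have $d=3$, while $d$ is large when one aligns factor loadings or learned embeddings.

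Li, Ng and Zhang [2] gave an approximation scheme for $d=3$ and fixed $k$. It averages a few fragments under every rotation from a discrete set, and scores the averages on the input. Their averaging lemma does not depend on $d$. It shows that a small sample, suitably rotated, always *contains* a nearly optimal consensus. It does not show that the sample *identifies* one.

In this paper we determine what a sample can identify. Assume $\|f_i\|\le1$, and put $\beta=8/(3\pi)$.

* For all $k$ and $\epsilon>0$, a number of samples depending only on $k$ and $\epsilon$ gives expected gain at least $\beta^2G_{opt}-\epsilon$. No larger constant can replace $\beta^2$, even with $o(\log d)$ samples (Theorems 5 and 6).
* For $k=1$ and every $C$, there is a constant $\epsilon>0$ for which $(\log d)^C$ samples cannot guarantee cost $(1+\epsilon)D_{opt}$. For every $\delta>0$, cost $(1+d^{-\delta})D_{opt}$ requires $\Omega(d)$ samples (Theorem 7).

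The lower bounds hold along infinite sequences of dimensions and use no complexity assumption.

The closest earlier work concerns computation on the whole input, with $k=1$. Following Nemirovski [3] and Naor, Regev and Vidick [4], Bandeira, Kennedy and Singer [5] approximated the gain within a ratio that tends to $\beta^2$ as $d\to\infty$. They also proved a matching integrality gap for their relaxation. We use their rounding. Their gap limits one relaxation, whereas our lower bound applies to every procedure that sees few samples.

Statistical work on the problem treats signal-plus-noise models [6, 7], or the difficulty of locating a nearly non-unique mean in a fixed space [8]. If the consensus is allowed to leave $\mathbb{R}^d$, one obtains the convex Bures–Wasserstein barycenter problem. For that problem there are dimension-free rates under eigenvalue conditions [9], and limit theorems in infinite dimension [10]. We know of no earlier determination of the sampling threshold when the consensus must stay in $\mathbb{R}^d$.

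## 2. Preliminaries

We write a fragment as an $\ell\times d$ matrix whose rows are its points. The Frobenius norm is $\|\cdot\|$, and $\|\cdot\|_*$ is the sum of the singular values. Let

$$MS(f,g)=\min_{R\in O(d)}\|f-gR\|^2=\|f\|^2+\|g\|^2-2\|f^Tg\|_*. \tag{2}$$

Its square root $RMS$ satisfies the triangle inequality. (We allow reflections and omit translations. Section 4 transfers the results to the convention of [2].) The problem is then as follows.

| | $k$-CONSENSUS STRUCTURAL FRAGMENTS FROM A SAMPLE |
|---|---|
| Input: | Fragments $f_1,\ldots,f_n$ of norm at most 1, with repetitions allowed. Only $r$ of them, drawn independently and uniformly, are revealed. |
| Output: | Fragments $g_1,\ldots,g_k$ maximizing $G=\frac1n\sum_i\max_j\left(2\lVert f_i^Tg_j\rVert_*-\lVert g_j\rVert^2\right)$. |

Both $G_{opt}$ and $D_{opt}$ lie in $[0,1]$. Scaling an output of norm above 1 down to norm 1 never decreases the gain.

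A *procedure* is any randomized map from samples to outputs. It is *$(\alpha,\epsilon)$-accurate in dimension $d$* if $\mathbb{E}G\ge\alpha G_{opt}-\epsilon$ for every $\ell$ and every input in that dimension. For a given $k$, the ratio $\alpha$ is *dimension-free* if for every $\epsilon>0$ there is one sample size that permits $(\alpha,\epsilon)$-accuracy in all dimensions.

Let $Z$ be a $d\times d$ matrix of independent $N(0,1/d)$ entries, and put $\beta_d=\mathbb{E}\|Z\|_*/d\le1$. We use four known facts.

* **(F1)** By the quarter-circle law, $\beta_d\to\beta$ as $d\to\infty$ [5].
* **(F2)** For positive semidefinite $\sigma,\sigma'$, we have $\|\sigma^{1/2}-\sigma'^{1/2}\|^2\le\|\sigma-\sigma'\|_*$ [11].
* **(F3)** For positive semidefinite $\Gamma$, the principal minors define a probability distribution $\Pr[S]=\det\Gamma_S/\det(I+\Gamma)$ on sets of indices. It satisfies $\Pr[T\subseteq S]=\det\Pi_T$, where $\Pi=\Gamma(I+\Gamma)^{-1}$ [12]. By Hadamard's inequality, this is at most $\prod_{p\in T}\Pi_{pp}$.
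* **(F4)** If $F$ is a function of independent variables, and $F_z$ is a function of all but the $z$-th, then $\operatorname{Var}F\le\sum_z\mathbb{E}(F-F_z)^2$ (Efron–Stein; see [13]).

Logarithms are natural unless a base is shown.

## 3. Sampling Threshold for the k-Consensus Structural Fragments

Both of our procedures start from the identity used in [2], where it is taken from [14]. It is the formula for the variance of a sample mean.

**Lemma 1 ([2, 14])** *Let $a_1,\ldots,a_n$ be vectors with mean $a$, and let $b$ be the mean of $s$ independent uniform samples from them. Then $\mathbb{E}\sum_i\|b-a_i\|^2=(1+1/s)\sum_i\|a-a_i\|^2$.*

For $k=1$, superpose each $f_i$ optimally on an optimal consensus, and let $\bar g$ be the mean of $s$ sampled fragments in these positions. Lemma 1 gives $\mathbb{E}D(\bar g)\le(1+1/s)D_{opt}$, and hence

$$\mathbb{E}G(\bar g)\ge G_{opt}-1/s. \tag{3}$$

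A procedure cannot form $\bar g$, since it does not know the superpositions. The next lemma lets it offer a list of candidates instead, and reduces every $k$ to $k=1$.

**Lemma 2** *Let $0\le\alpha\le1$ and $0<\epsilon<1$. Suppose a randomized rule turns $m$ samples into at most $\Lambda$ fragments of norm at most 1. Suppose that on every input the best of them has expected gain at least $\alpha G_{opt}-\epsilon$, for $k=1$. Then for every $k$ there is an $(\alpha,3\epsilon)$-accurate procedure with $N+N'$ samples, where*

$$N=\lceil km/\epsilon\rceil,\qquad N'=\lceil2k\epsilon^{-2}\log(N^m\Lambda+1)\rceil.$$

PROOF. Apply the rule to every subsequence of length $m$ of the first $N$ samples. Collect the results, together with the zero fragment. Output the $k$-tuple from this collection with the largest gain on the other $N'$ samples.

Fix an optimal clustering, with cluster weights $p_j$ and single-consensus optima $G_j\in[0,1]$. Then $G_{opt}=\sum_jp_jG_j$. Condition on the cluster of each of the first $N$ samples. If cluster $j$ occurs at least $m$ times, its first $m$ members are independent and uniform in it. They supply a candidate of expected gain at least $\alpha G_j-\epsilon$ on that cluster.

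Serve the other clusters by the zero fragment. Their expected total weight is the probability that an additional sample falls in a cluster holding at most $m$ of the $N+1$ samples. By symmetry this is at most $km/(N+1)\le\epsilon$. The best tuple therefore has expected gain at least $\alpha G_{opt}-2\epsilon$.

The gain of a tuple on one fragment lies in $[-1,1]$. By Hoeffding's maximal inequality [13], the final selection loses at most $\sqrt{2k\log(N^m\Lambda+1)/N'}\le\epsilon$ in expectation. ∎

### 3.1. A Procedure For Fixed Dimension

Here we follow [2] and discretize the rotations. By the usual volume bound, $O(d)$ has a $(1/s)$-net in operator norm with at most $(3s)^{d^2}$ elements. List the averages of $s$ samples under all choices of matrices from this net.

The list has at most $(3s)^{d^2s}$ members, and one of them is within $1/s$ of $\bar g$. On the unit ball the gain is 4-Lipschitz. By Equation 3, this member has expected gain at least $G_{opt}-5/s$. Lemma 2 now gives the following.

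**Theorem 3** *For all $k$, $d$ and $0<\epsilon\le1/2$, there is a $(1,\epsilon)$-accurate procedure with $O(kd^2\epsilon^{-3}\log(k/\epsilon))$ samples.*

### 3.2. A Procedure With Sample Size Independent Of The Dimension

Although $\bar g$ is unknown, the sample confines $\bar g\bar g^T$ to an interval of positive semidefinite matrices. The rule in Table 1 optimizes over this interval and then returns to $\mathbb{R}^d$. For positive semidefinite $\sigma$ of order $\ell$, write

$$\psi_f(\sigma)=\operatorname{tr}(f^T\sigma f)^{1/2}=\|f^T\sigma^{1/2}\|_*,\qquad\Phi(\sigma)=\frac2n\sum_{i=1}^n\psi_{f_i}(\sigma)-\operatorname{tr}\sigma.$$

These functions are concave, and $\Phi(gg^T)=G(g)$.

| | Rule CONVEX CONSENSUS |
|---|---|
| Input: | Samples $f'_1,\ldots,f'_s$ and $f''_1,\ldots,f''_s$. |
| (1) | Let $M=\frac1s\sum_if'_i(f'_i)^T$, $\lambda=s^{-1/4}$, and $\sigma(Y)=M^{1/4}YM^{1/4}$. |
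| (2) | Find the $\hat Y$ that maximizes $\frac2s\sum_i\psi_{f''_i}(\sigma(Y))-\operatorname{tr}\sigma(Y)-\lambda\lVert Y\rVert^2$ over $0\preceq Y\preceq M^{1/2}$. Let $\hat\sigma=\sigma(\hat Y)$. |
| (3) | Let $g=\beta_d\hat\sigma^{1/2}W$, where $W$ is $\ell\times d$ with independent $N(0,1/d)$ entries. |
| Output: | $g/\max(1,\lVert g\rVert)$. |

**Table 1.** The rule for one consensus.

By convexity, $\|\bar g^Tv\|^2\le v^TMv$ for all $v$, where $\bar g$ is formed from $f'_1,\ldots,f'_s$. Hence $\bar g\bar g^T=\sigma(\bar Y)$ for some feasible $\bar Y$. Every feasible $Y$ has $\|Y\|^2\le\operatorname{tr}M\le1$.

Hölder's inequality for Schatten norms gives $\|\sigma(Y)-\sigma(Y')\|_*\le(\operatorname{tr}M)^{1/2}\|Y-Y'\|$. Together with (F2) and $\|f\|\le1$, this yields

$$|\psi_f(\sigma(Y))-\psi_f(\sigma(Y'))|\le\|Y-Y'\|^{1/2}. \tag{4}$$

We analyze step (2) by the stability method of [15, 16]. Replace one $f''_i$ by an independent sample, and let $\Delta$ be the distance by which the maximizer moves. By strong concavity, each of the two objectives is larger at its own maximizer than at the other by at least $\lambda\Delta^2$. Adding these inequalities and using Equation 4, we get $2\lambda\Delta^2\le4\Delta^{1/2}/s$. Thus $\Delta^{1/2}\le2^{1/3}s^{-1/4}$.

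The new maximizer has the same distribution as $\hat Y$ and is independent of $f''_i$. By Equation 4 again, the sample version of $\Phi(\hat\sigma)$ therefore exceeds $\Phi(\hat\sigma)$ by at most $2\cdot2^{1/3}s^{-1/4}\le3s^{-1/4}$ in expectation. Comparing $\hat Y$ with $\bar Y$, which is independent of the second sample, gives

$$\mathbb{E}\Phi(\hat\sigma)\ge\mathbb{E}G(\bar g)-\lambda-3s^{-1/4}\ge G_{opt}-5s^{-1/4}. \tag{5}$$

Step (3) is the Gaussian rounding of [5]. For fixed $f$ and $\hat\sigma$, the matrix $f^T\hat\sigma^{1/2}W$ has the distribution of $AZ$, where $A=(f^T\hat\sigma f)^{1/2}$. The polar decomposition of $Z$ shows that $\|AZ\|_*\ge\operatorname{tr}(A(ZZ^T)^{1/2})$. Orthogonal invariance gives $\mathbb{E}(ZZ^T)^{1/2}=\beta_dI$. Hence

$$\mathbb{E}_W\|f^Tg\|_*\ge\beta_d^2\,\psi_f(\hat\sigma),\qquad\mathbb{E}_W\|g\|^2=\beta_d^2\operatorname{tr}\hat\sigma.$$

So $\mathbb{E}_WG(g)\ge\beta_d^2\Phi(\hat\sigma)$. We combine this with Equation 5 and apply Lemma 2, with $m=2s=O(\epsilon^{-4})$ and $\Lambda=1$.

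**Theorem 4** *For all $k$, $d$ and $0<\epsilon\le1/2$, there is a $(\beta_d^2,\epsilon)$-accurate procedure with $O(k\epsilon^{-6}\log(k/\epsilon))$ samples.*

### 3.3. Fragments With A Hidden Consensus

We now construct the inputs for the matching lower bound. Every point will be a signed coordinate vector. A hidden set of $d$ points will occupy $d$ different axes in every fragment.

Fix $q\ge2$, and let $H$ be a vector space over $\mathbb{F}_2$ with $K$ elements. Index the axes by $\mathbb{F}_2^\nu\times\mathbb{Z}_q$ and the points by $\mathbb{F}_2^\nu\times\mathbb{Z}_q\times H$. Thus $d=q2^\nu$ and $\ell=Kd$. A fragment $f$ is specified by

* vectors $a_i\in\mathbb{F}_2^\nu$ and $y_i\in H$, for $i\in\mathbb{Z}_q$;
* shifts $\rho_{z,h}\in\mathbb{Z}_q$ and signs $\tau_{z,i,h}\in\{\pm1\}$, for $z\in\mathbb{F}_2^\nu$, $i\in\mathbb{Z}_q$ and $h\in H$.

Its points are

$$f[z+a_i,\ i,\ h+y_i]=\tau_{z,i,h}\,e_{(z,\ i+\rho_{z,h})}. \tag{6}$$

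We say that this point belongs to *block* $z$ and to *group* $(z,h)$. The $q$ points of a group occupy the $q$ axes of their block. We have $\|f\|^2=Kd$, and we normalize only at the end.

For a linear map $L:\mathbb{F}_2^\nu\to H$, let the input $\mathcal{I}_L$ list one fragment for every choice of $a,\rho,\tau$, with $y_i=La_i$.

Let $g_L$ have point $(z,i,Lz)$ equal to $e_{(z,i)}$, for all $z$ and $i$, and all other points zero. In any $f\in\mathcal{I}_L$, the indices of these $d$ points make up exactly the groups $(z,Lz)$. So $f^Tg_L$ is a signed permutation matrix, and for every $k$,

$$G_{opt}\ge2d-d=d. \tag{7}$$

The main step is to show that no fragment does nearly as well when the $y_i$ are unpredictable.

**Claim 1** *Fix $a$ and a fragment $g$ with $\|g\|^2=d$. Let $u=\|f^Tg\|_*/d$, with $\rho$ and $\tau$ uniformly random. For every $y$,*

$$\mathbb{E}[u^2\mid y]\le1,\qquad\operatorname{Var}(u\mid y)\le2^{-\nu},\qquad\mathbb{E}[u\mid y]\le(1+1/q)\beta+\xi(y),$$

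*where $\xi\ge0$ and the mean of $\xi$ over uniform $y\in H^q$ is at most $\sqrt{e^q/K}$.*

PROOF. Let $X=f^Tg$, and fix $y$. The random signs give $\mathbb{E}\|X\|^2=\|g\|^2=d$. Since $\|X\|_*^2\le d\|X\|^2$, the first bound follows.

Let $X_z$ consist of the $q$ rows of $X$ indexed by the axes of block $z$. The $X_z$ are independent, and deleting $X_z$ changes $\|X\|_*$ by at most $\sqrt q\|X_z\|$. By (F4), $\operatorname{Var}\|X\|_*\le qd$, which is the second bound.

For the third bound we apply the identity $\sqrt x=\frac1{2\pi}\int_0^\infty\log(1+tx)\,t^{-3/2}dt$ to the eigenvalues of $X^TX$:

$$\|X\|_*=\frac1{2\pi}\int_0^\infty\log\det(I+tX^TX)\,t^{-3/2}\,dt. \tag{8}$$

Fix $t>0$. Define $\theta\in(0,1)$ by $\theta(1+t\theta)=1$, and put

$$V(t)=\theta-1-2\log\theta\ \ge\ \log(1/\theta).$$

(This is the limiting normalized log-determinant for square matrices with independent entries [17], although we do not need that fact.)

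*Expanding the determinant.* The coefficient of $t^j$ in $\det(I+tX^TX)$ is the sum of the squared $j\times j$ minors of $X$. By the Cauchy–Binet formula, each minor is a sum over sets $S$ of $j$ points. Averaging over the signs removes all products of terms with different sets. Therefore

$$\mathbb{E}\det(I+tX^TX)=\sum_St^{|S|}\det(gg^T)_S\ \Pr_\rho[\text{the points of }S\text{ lie on distinct axes}]. \tag{9}$$

The probability is a product over blocks. Suppose $S$ has $j$ points in block $z$, and let $N_z(S)$ count the pairs among them that share a group. If $N_z(S)=0$, their axes are independent and uniform, so the factor of this block is

$$w(j)=\prod_{i=0}^{j-1}(1-i/q).$$

In all cases the factor vanishes for $j>q$. For $j\le q$ we have $w(j)\ge q!/q^q\ge e^{-q}$. Hence the factor is always at most $w(j)(1+e^qN_z(S))$.

Next, $w(j)\le c\,\theta^j$ for all $j$, where

$$\log c=\sum_{i=0}^{q-1}\max\Big(0,\log\frac{1-i/q}{\theta}\Big)\le\log\frac1\theta+q\int_\theta^1\log\frac v\theta\,dv=\log\frac1\theta+q(\theta-1-\log\theta). \tag{10}$$

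Put $\Gamma=t\theta\,gg^T$, and let $S$ have the distribution in (F3). There are $d/q$ blocks, so Equation 9 gives

$$\mathbb{E}\det(I+tX^TX)\le c^{d/q}\det(I+\Gamma)\ \mathbb{E}_S\prod_z\big(1+e^qN_z(S)\big). \tag{11}$$

The matrix $\Gamma$ has trace $t\theta d$. It has rank at most $d$, because the points of $g$ lie in $\mathbb{R}^d$. By concavity,

$$\log\det(I+\Gamma)\le d\log(1+t\theta)=d\log(1/\theta). \tag{12}$$

*Pairs in a common group.* Let $\pi_p=\Pi_{pp}$ as in (F3). These numbers do not depend on $y$. Let $b_z(y)$ be the sum of $\pi_p\pi_{p'}$ over the pairs of points that share a group in block $z$. Expand the product in Equation 11. Pairs from different blocks are disjoint, so (F3) bounds its expectation by $\prod_z(1+e^qb_z(y))$. Jensen's inequality and Equations 10–12 now give

$$\mathbb{E}\log\det(I+tX^TX)\le(1+1/q)\,dV(t)+E_t(y),\qquad E_t(y)=\sum_z\log\big(1+e^qb_z(y)\big). \tag{13}$$

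Now let $y$ be uniform. The blocks depend only on $a$. Two points of a block with the same index $i$ never share a group. Two with different indices $i$ share one with probability $1/K$. Thus $\mathbb{E}_yb_z\le m_z^2/K$, where $m_z$ is the sum of $\pi_p$ over block $z$. Moreover,

$$\sum_zm_z=\operatorname{tr}\Pi\le\log\det(I+\Gamma)\le dV(t).$$

Using Jensen's inequality and $\log(1+x^2)\le x$ for $x\ge0$, we obtain

$$\mathbb{E}_yE_t(y)\le\sqrt{e^q/K}\ dV(t). \tag{14}$$

*Integrating.* We integrate by parts and substitute $t=(1-\theta)/\theta^2$. The boundary terms vanish, since $V=O(t)$ at zero and $V=O(\log t)$ at infinity. This gives

$$\frac1{2\pi}\int_0^\infty V(t)\,t^{-3/2}dt=\frac1\pi\int_0^\infty t^{-1/2}V'(t)\,dt=\frac1\pi\int_0^1\frac{2-\theta}{\sqrt{1-\theta}}\,d\theta=\frac8{3\pi}.$$

The third bound follows from Equations 8, 13 and 14, with $\xi(y)=\frac1{2\pi d}\int_0^\infty E_t(y)\,t^{-3/2}dt$. ∎

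### 3.4. The Threshold $64/(9\pi^2)$

Consider a procedure with $r$ samples and $k$ outputs. Let $K$ be the least power of two with $K\ge k^2q^4e^q$, and suppose that

$$\nu\ge(r+1)q+\log_2(kq^2). \tag{15}$$

Run the procedure on $\mathcal{I}_L$ for a uniformly random $L$. We may reveal to it all the parameters of the sampled fragments. It then learns only the values of $L$ on a subspace of dimension at most $rq$.

Its expected gain equals its expected gain on one further sample $f$. Let $u_j$ be the variable of Claim 1 for the output $g_j$, rescaled to squared norm $d$. (If $g_j=0$, use any fragment of that norm.) Then

$$2\|f^Tg_j\|_*-\|g_j\|^2=2\sqrt d\,u_j\|g_j\|-\|g_j\|^2\le d\,u_j^2. \tag{16}$$

Call $f$ *new* if its $q$ vectors $a_i$ are linearly independent modulo the known subspace. This fails with probability at most $q2^{(r+1)q-\nu}\le1/(kq)$. By the first bound of Claim 1, the failure contributes at most $1/q$ to $\mathbb{E}\max_ju_j^2$.

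Now condition on the samples, on the outputs, and on the vectors $a_i$ of a new $f$. The values $y_i=La_i$ are then independent and uniform. Put $\mu_j=\mathbb{E}[u_j\mid y]$ and $\beta'=(1+1/q)\beta$. We have

$$\max_ju_j\le\beta'+\max_j(\mu_j-\beta')_++\max_j|u_j-\mu_j|.$$

Since $\mu_j\le1$, Claim 1 gives $\mathbb{E}(\mu_j-\beta')_+^2\le\sqrt{e^q/K}$. Bounding each squared maximum by a sum of squares, we get

$$\Big(\mathbb{E}\max_ju_j^2\Big)^{1/2}\le\beta'+\Big(k\sqrt{e^q/K}\Big)^{1/2}+(k2^{-\nu})^{1/2}\le\beta+\frac3q.$$

By Equation 16, the expected gain is at most $((\beta+3/q)^2+1/q)\,d\le(\beta^2+16/q)\,d$. This holds on average over $L$, and so for some $L$. After dividing all fragments by $\sqrt{Kd}$ and recalling Equation 7, we have an input of unit-norm fragments with

$$G_{opt}\ge\frac1K,\qquad\mathbb{E}G\le\frac{\beta^2+16/q}{K}.$$

Given $\alpha>\beta^2$, choose $q\ge2$ with $16/q\le(\alpha-\beta^2)/2$, and set $\epsilon=(\alpha-\beta^2)/(4K)$. Then $\mathbb{E}G<\alpha G_{opt}-\epsilon$. For all large $\nu$, Equation 15 holds whenever $r\le(\log_2d)/(2q)$. We have proved the following.

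**Theorem 5** *For every $k\ge1$ and $\alpha>64/(9\pi^2)$ there are $\epsilon,c>0$ such that, for infinitely many $d$, no procedure with at most $c\log d$ samples is $(\alpha,\epsilon)$-accurate in dimension $d$. This holds already for $\ell=O(d)$.*

Conversely, let $\epsilon>0$. By (F1) there is a $d_0$ such that $\beta_d^2\ge\beta^2-\epsilon/2$ for all $d\ge d_0$. In these dimensions we use Theorem 4 with error $\epsilon/2$. For $d<d_0$ we use Theorem 3. Both procedures are $(\beta^2,\epsilon)$-accurate, with sample size bounded in terms of $k$ and $\epsilon$. This gives our main result.

**Theorem 6** *For every $k\ge1$, a ratio $\alpha$ is dimension-free for the gain of the $k$-consensus structural fragments problem if and only if*

$$\alpha\le\frac{64}{9\pi^2}.$$

### 3.5. The Sample Size Of A $(1+\epsilon)$ Approximation Scheme

The hidden map $L$ carries only $O(\log d)$ bits. To show that near-optimal cost needs many more samples, we hide a word of a Reed–Muller code, a standard locally decodable code [18]. Such codes were used for lower bounds in normed spaces in [19], and the singular values of cycles were used for streaming lower bounds in [20]. Throughout this section $k=1$.

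Let $Q\ge4$ be a power of two. Index the axes by $\mathbb{F}_Q^\nu$, so that $d=Q^\nu$, and let $\ell=2d$. We write a fragment as a stack $g=[g';g'']$ of two square matrices. For $x\in\{\pm1\}^d$, put $g^x=[I;\operatorname{diag}(x)]$.

We first force the consensus to be near some $g^x$. For a set $S$ of axes with coordinate projection $P_S$, let

$$f_S=2[P_S;\,I-P_S],\qquad g_S=P_Sg'+(I-P_S)g''.$$

The distance $\operatorname{dist}(X)$ from a square matrix $X$ to $O(d)$ satisfies $\operatorname{dist}(X)^2=\|X\|^2-2\|X\|_*+d$. We have $f_S^Tg=2g_S$, and $\mathbb{E}_S\|g_S\|^2=\|g\|^2/2$ for uniform $S$. Hence

$$\mathbb{E}_SMS(f_S,g)=2d+2\eta(g),\qquad\text{where }\eta(g)=\mathbb{E}_S\operatorname{dist}(g_S)^2. \tag{17}$$

Note that $\eta(g^x)=0$.

**Claim 2** *For every $g$ there is an $x$ with $RMS(g,g^x)\le12\sqrt{\eta(g)}$.*

PROOF. Write $\eta=\eta(g)$. Some $S$ has $\operatorname{dist}(g_S)^2+\operatorname{dist}(g_{S^c})^2\le2\eta$. Exchanging a row of $g'$ with the same row of $g''$ preserves both $\eta$ and the family $\{g^xR:x\in\{\pm1\}^d,\ R\in O(d)\}$. We may therefore assume that $S$ contains all axes. After an orthogonal transformation of $g$, we then have $\|g-h\|^2\le2\eta$ for some $h=[I;U]$ with $U\in O(d)$.

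For a uniform set $T$ we have $\mathbb{E}\|g_T-h_T\|^2\le\eta$, so $\eta(h)\le4\eta$. The singular values of $h_T$ are at most $\sqrt2$, and $(1+\sqrt2)^2<6$. Thus $\mathbb{E}\|h_Th_T^T-I\|^2\le24\eta$.

If $p\notin T$ and $p'\in T$, the entries $(p,p')$ and $(p',p)$ of $h_Th_T^T$ both equal $U_{pp'}$. It follows that $\sum_{p\ne p'}U_{pp'}^2\le48\eta$. Choose $x_p$ with $x_pU_{pp}=|U_{pp}|$. Then

$$\|U-\operatorname{diag}(x)\|^2=2\sum_p(1-|U_{pp}|)\le2\sum_p(1-U_{pp}^2)\le96\eta.$$

Finally, $\sqrt2+\sqrt{96}<12$. ∎

We next add fragments that test parities of $x$. Put $q=Q-1$, which is odd. The lines through a point $b\in\mathbb{F}_Q^\nu$, with $b$ removed, split the other axes into $(d-1)/q$ sets of size $q$.

For $y=\pm1$, let $C_{b,y}$ be block diagonal over these sets and zero in row and column $b$. Each block is the matrix of a $q$-cycle, with one entry 1 replaced by $y$. Put $f_{b,y}=[I;C_{b,y}]$.

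On each punctured line, $f_{b,y}^Tg^x$ is the identity plus a signed cycle. Its singular values are $|1+\zeta|$, where $\zeta$ ranges over the $q$-th roots of $y\prod_px_p$, with the product taken over the punctured line. Their sum is $2/\sin(\pi/2q)$ if this sign is $1$, and $2\cot(\pi/2q)$ otherwise. In the second case we call the line *violated*. Hence, for a constant $c_0$ independent of $b$, $y$ and $x$,

$$MS(f_{b,y},g^x)=c_0+4\tan(\pi/4q)\cdot\#\{\text{violated lines}\}.$$

Each line is violated for exactly one value of $y$. So for all $b$ and $x$,

$$\frac12\sum_{y=\pm1}MS(f_{b,y},g^x)\ge c_0+\frac{\pi(d-1)}{2q^2}\ge c_0+\frac d{Q^2}. \tag{18}$$

The polynomials of total degree at most $Q-2$ form a space of functions on $\mathbb{F}_Q^\nu$ of dimension $m=\binom{\nu+Q-2}{\nu}$. There is therefore a set $B$ of $m$ points at which their values can be prescribed freely. Each such polynomial sums to zero on every line. Compose it with a nontrivial additive character $\mathbb{F}_Q\to\{\pm1\}$. In this way we obtain, for every $y\in\{\pm1\}^B$, an $x$ that violates no line of any $f_{b,y_b}$ with $b\in B$.

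Let $\omega=1/(2304Q^2)$. Form an input in which the $f_S$ share weight $1-\omega$ equally, and the $f_{b,y_b}$ with $b\in B$ share weight $\omega$ equally. Then

$$D_{opt}\le D_0:=2(1-\omega)d+\omega c_0.$$

Let $g$ be the output of a procedure, let $\eta=\eta(g)$, and take $x$ from Claim 2. Since $RMS(f_{b,y},g^x)\le2\sqrt d$, the triangle inequality gives

$$MS(f_{b,y},g)\ge MS(f_{b,y},g^x)-48\sqrt{d\eta}.$$

We also have $2(1-\omega)\eta-48\omega\sqrt{d\eta}\ge-576\omega^2d$. By Equation 17,

$$D(g)-D_0\ge\frac\omega m\sum_{b\in B}\big(MS(f_{b,y_b},g^x)-c_0\big)-576\omega^2d. \tag{19}$$

Choose $y$ uniformly, and suppose the procedure takes at most $m/2$ samples. At least half of the $y_b$ are unseen, and these remain uniform given the samples and $x$. Every term of the sum in Equation 19 is nonnegative. By Equation 18,

$$\mathbb{E}D(g)-D_0\ge\frac{\omega d}{2Q^2}-576\omega^2d=\frac{\omega d}{4Q^2}.$$

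The same bound holds for some fixed $y$. Dividing all fragments by $2\sqrt d$ puts them in the unit ball. The excess cost becomes at least $\omega/(16Q^2)>2^{-16}Q^{-4}$, and $D_{opt}\le1$.

**Theorem 7** *Let $Q\ge4$ be a power of two, let $d=Q^\nu$, and let $\epsilon=2^{-16}Q^{-4}$. For $k=1$ and every procedure with at most $\frac12\binom{\nu+Q-2}{\nu}$ samples, there is an input with $\ell=2d$ on which*

$$\mathbb{E}D>D_{opt}+\epsilon\ge(1+\epsilon)D_{opt}.$$

For fixed $Q$, the error $\epsilon$ is constant and the sample bound is $\Omega((\log d)^{Q-2})$. For fixed $\nu$, the error is $2^{-16}d^{-4/\nu}$ and the sample bound is at least $d/(2^{\nu+1}\nu!)$. Taking $\nu$ large excludes every sample size of the form $O(d^{1-\delta}\epsilon^{-C})$ with constants $\delta,C>0$.

## 4. Discussions

The distance in [2] uses translations and proper rotations. Translations are removed by centering, and our procedures return centered fragments on centered inputs. Our hard inputs become centered when each $f$ is replaced by $[f;-f]/\sqrt2$. This preserves the optimum, and an output $[g';g'']$ for the new input yields the output $(g'-g'')/\sqrt2$ for the old one, with at least the same gain.

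Excluding reflections lowers the term $\|f^Tg\|_*$ in Equation 2 by at most twice the least singular value of $f^Tg$. Gains in the unit ball therefore change by at most $4/d$. Theorem 3 holds for $SO(d)$ with the same proof. Hence Theorems 5 and 6, and the asymptotic consequences of Theorem 7 with $\nu\ge5$, also hold under the convention of [2].

Three questions remain.

* Theorem 6 concerns the gain. For the cost, Theorem 7 shows that a sample size independent of $d$ cannot give ratios approaching 1, but we have not determined the best ratio.
* We do not know whether $O(\log d)$ samples suffice to exceed $64/(9\pi^2)$.
* Theorems 3 and 7 place the exponent of $d$ in the sample size of an approximation scheme between 1 and 2, for additive error and up to factors polynomial in $1/\epsilon$. Our construction hides information only in $d$ signs, while a rotation has $d(d-1)/2$ parameters. It is open whether the other parameters can be used in the same way.

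## References

1. Gower, J. C. Generalized Procrustes analysis. *Psychometrika* **1975**, *40*, 33–51.
2. Li, S. C.; Ng, Y. K.; Zhang, L. A PTAS for the k-consensus structures problem under squared Euclidean distance. *Algorithms* **2008**, *1*, 43–51.
3. Nemirovski, A. Sums of random symmetric matrices and quadratic optimization under orthogonality constraints. *Math. Program.* **2007**, *109*, 283–317.
4. Naor, A.; Regev, O.; Vidick, T. Efficient rounding for the noncommutative Grothendieck inequality. *Theory Comput.* **2014**, *10*, 257–295.
5. Bandeira, A. S.; Kennedy, C.; Singer, A. Approximating the little Grothendieck problem over the orthogonal and unitary groups. *Math. Program.* **2016**, *160*, 433–475.
6. Pumir, T.; Singer, A.; Boumal, N. The generalized orthogonal Procrustes problem in the high noise regime. arXiv:1907.01145.
7. Ling, S. Near-optimal bounds for generalized orthogonal Procrustes problem via generalized power method. arXiv:2112.13725.
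8. Hundrieser, S.; Eltzner, B.; Huckemann, S. F. A lower bound for estimating Fréchet means. arXiv:2402.12290.
9. Altschuler, J. M.; Chewi, S.; Gerber, P.; Stromme, A. J. Averaging on the Bures–Wasserstein manifold: dimension-free convergence of gradient descent. arXiv:2106.08502.
10. Santoro, L. V.; Panaretos, V. M. Large sample theory for Bures–Wasserstein barycentres. arXiv:2305.15592.
11. Powers, R. T.; Størmer, E. Free states of the canonical anticommutation relations. *Commun. Math. Phys.* **1970**, *16*, 1–33.
12. Kulesza, A.; Taskar, B. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.* **2012**, *5*, 123–286.
13. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities*; Oxford University Press, 2013.
14. Qian, J.; Li, S. C.; Bu, D.; Li, M.; Xu, J. Finding compact structural motifs. In *Proc. CPM 2007*; LNCS 4580, pp 142–149.
15. Bousquet, O.; Elisseeff, A. Stability and generalization. *J. Mach. Learn. Res.* **2002**, *2*, 499–526.
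16. Shalev-Shwartz, S.; Shamir, O.; Srebro, N.; Sridharan, K. Learnability, stability and uniform convergence. *J. Mach. Learn. Res.* **2010**, *11*, 2635–2670.
17. Verdú, S.; Shamai, S. Spectral efficiency of CDMA with random spreading. *IEEE Trans. Inf. Theory* **1999**, *45*, 622–640.
18. Katz, J.; Trevisan, L. On the efficiency of local decoding procedures for error-correcting codes. In *Proc. STOC 2000*; pp 80–86.
19. Briët, J.; Naor, A.; Regev, O. Locally decodable codes and the failure of cotype for projective tensor products. *Electron. Res. Announc. Math. Sci.* **2012**, *19*, 120–130.
20. Li, Y.; Woodruff, D. P. On approximating functions of the singular values in a stream. In *Proc. STOC 2016*; pp 726–739.
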